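# Payoff-based nonparametric inference for first-price auctions: faster optimal rates from smoothness in the covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the density $f(v|x)$ of private values in $L$ first-price auctions with symmetric, risk-neutral bidders, independent private values, and $d$ covariates. The density has known Hölder smoothness $s\ge1$ in $v$ and $t_j>0$ in $x_j$. The value distribution and the bidder's surplus at one reference value are equally smooth in $x$. We show that the minimax uniform rate, away from the end points of the value support, is $(\log L/L)^{\alpha}$ with $1/\alpha=2+3/s+\sum_j1/t_j$. It is attained by maximizing an empirical payoff over local polynomial strategies. With undersmoothing, the estimator is asymptotically normal and yields confidence bands jointly in $(v,x)$. For the orders of smoothness assumed by Marmer and Shneyerov (2012) and every $d\ge1$, the rate is polynomially faster than that of Guerre et al. (2000).

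*JEL classification:* C14, D44

*Keywords:* First-price auctions; Independent private values; Anisotropic smoothness; Minimax rate; Confidence bands

## 1. Introduction

Guerre et al. (2000), henceforth GPV, showed that a conditional density of values $f(v|x)$ with $s$ derivatives in all of its arguments can be estimated from bids at the minimax uniform rate

$$(\log L/L)^{s/(2s+d+3)}. \tag{1}$$

Marmer and Shneyerov (2012), henceforth MS, constructed a quantile-based estimator that has the GPV rate and is also asymptotically normal. Ma et al. (2019) later obtained asymptotic normality and confidence bands for the GPV estimator itself. Luo and Wan (2018), Pinkse and Schurter (2019), and Ma et al. (2021) imposed monotonicity of the bidding strategy. Faster rates with covariates are available under functional form restrictions (Haile et al., 2003; Gimenes and Guerre, 2022). To our knowledge, (1) remains the best available rate for the fully nonparametric model.

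This paper improves on (1) by using smoothness that MS already assume. Their Assumption 1(e) gives $f$ a total of $R-1$ derivatives in $v$, but $R$ derivatives in $x$. With the usual regularity of the support (see Corollary 1), we improve the exponent

$$\text{from}\quad\frac{R-1}{2R+1+d}\quad\text{to}\quad\frac{R-1}{2R+1+d-d/R},$$

and we show that it cannot be improved further. For $R=2$, the gain is the same as from removing half of the covariates. More generally, for smoothness $s\ge1$ in $v$ and $t_j>0$ in $x_j$ in the sense of Assumption 1 below, the optimal exponent is

$$\alpha=\Big(2+\frac3s+\sum_{j=1}^d\frac1{t_j}\Big)^{-1}. \tag{2}$$

With directly observed data, rates of this kind follow from using a separate bandwidth for each coordinate (Kerkyacharian et al., 2001; Bertin et al., 2016). Auctions present an additional difficulty. Let $n=m+1$ be the number of bidders, $G$ and $g$ the CDF and PDF of bids, $B$ the bidding strategy, and $\xi$ its inverse. Equation (3) of MS can be written as

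$$g'(b|x)=\frac1{G(b|x)}\Big(n\,g^2(b|x)-\frac{m\,g^3(b|x)}{f(\xi(b|x)|x)}\Big).$$

Because $\xi$ moves with $x$, roughness of $f$ in $v$ becomes roughness of $g'$ in $x$. The same happens at a fixed quantile level. The additional smoothness survives along the curves $b=B(v|x)$, but these curves are unknown.

We therefore estimate the curves directly. A bidder with value $v$ maximizes $(v-b)G(b|x)^m$, or equivalently

$$P(v,b|x)=(v-b)_+^{1/m}\,G(b|x). \tag{3}$$

This criterion is linear in $G$, so it has an unbiased sample analog. We average the analog over a small cell of values and covariates and maximize it over polynomial strategies. The density is then obtained from the first-order condition

$$f(v|x)=\frac{F(v|x)\,B'(v|x)}{m\,(v-B(v|x))},\qquad F(v|x)=G(B(v|x)|x), \tag{4}$$

where $B'=\partial_vB$. Differentiating over a window of width $h$ might be expected to multiply the approximation error in $x$ by $1/h$. The key step of the proof, Lemma 3, shows that it does not. To first order, this error is constant across the window and does not affect the fitted slope.

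Several ingredients have precedents. Pinkse and Schurter (2019) estimate the strategy directly from the bidder's problem in a model without covariates. Gimenes and Guerre (2022) integrate a local polynomial criterion over a window of quantile levels, as we do over a window of values. The integration smooths an indicator, as in Horowitz (1992). Our lower bound uses local perturbations, as does that of GPV.

Section 2 gives the assumptions and defines the estimator. Section 3 establishes its rate, asymptotic normality, and optimality. Section 4 constructs confidence bands, and Section 5 concludes. All proofs are in the Appendix.

## 2. Definitions

The data are $\{(b_{il},x_l,n_l):i=1,\dots,n_l;\ l=1,\dots,L\}$. Bidders are risk neutral, and there is no binding reserve price. In an auction with $n=m+1$ bidders, $b_{il}=B(v_{il}|x_l)$, where

$$B(v|x)=v-\frac{U(v|x)}{F(v|x)^m},\qquad U(v|x)=\int_0^vF(u|x)^m\,du. \tag{5}$$

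The function $U$ is the bidder's expected surplus. We fix one $n\ge2$ and base the estimator on the auctions with $n_l=n$.

We estimate $f$ on $\mathcal V\times\mathcal X$, where $\mathcal V=[v_1,v_2]$ and $\mathcal X$ is a box normalized to $[0,1]^d$. Fix $0<\kappa<v_1/2$, and let $\mathcal V_k=[v_1-k\kappa,v_2+k\kappa]$ for $k=1,2$. A function of one variable is *$t$-smooth with constant $M$* if its derivatives of orders $0,\dots,k=\lceil t\rceil-1$ are bounded by $M$, and the $k$-th derivative is Hölder continuous with exponent $t-k$ and constant $M$. Smoothness in one coordinate is always understood uniformly in the others.

**Assumption 1.**

(a) Auctions are i.i.d., and $2\le n_l\le\bar n$. Given $(n_l,x_l)$, the values are i.i.d. with CDF $F(\cdot|x_l)$. Its density is positive on a compact subinterval of $[0,\infty)$ and zero elsewhere.

(b) The density $\varphi$ of $x_l$ and $\pi(n|x)=\Pr(n_l=n|x_l=x)$ satisfy $1/M\le\pi(n|x)\varphi(x)\le M$ on $\mathcal X$.

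(c) On $\mathcal V_2\times\mathcal X$, $f\ge1/M$, and $f$ is $s$-smooth in $v$ and $t_j$-smooth in each $x_j$ with constant $M$. Here $s\ge1$ and $t_j>0$.

(d) On $\mathcal X$, $F(v_1|\cdot)$ and $U(v_1|\cdot)$ are $t_j$-smooth in each $x_j$ with constant $M$.

Let $\mathcal F$ be the class of distributions satisfying Assumption 1 with given constants. Part (d) controls the effect of values below $\mathcal V$ on bids, and Corollary 1 gives primitive conditions for it. In contrast to GPV and MS, $\varphi$ and $\pi$ need not even be continuous.

Partition $\mathcal V$ into intervals $I$ of length $h$, and $\mathcal X$ into boxes $A$ with sides $\lambda_1,\dots,\lambda_d$ and volume $|A|$. A set $I\times A$ is called a cell. Define

$$\eta=\sum_j\lambda_j^{t_j},\qquad\mu=h^s+\eta,\qquad\sigma=(Lh^3\lambda_1\cdots\lambda_d)^{-1/2}.$$

**Assumption 2.** For some $\nu>0$, each of $h,\lambda_1,\dots,\lambda_d,\sigma$ is $O(L^{-\nu})$. In addition, $\eta=O(h)$.

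Fix an integer $r\ge\max(s,t_1,\dots,t_d)$. On a given cell, let $\mathcal P$ be the space of polynomials in $(v,x)$ of degree at most $r$ in each variable. Let $\mathcal P_L$ be the finite subset whose coefficients, once the cell is rescaled to the unit cube, are multiples of $L^{-2}$ in $[-L,L]$.

List the bids from auctions with $n_l=n$ and $x_l\in A$, together with their covariates, as $(b_i,x_i)$, $i=1,\dots,N$. The estimated strategy on the cell is

$$\hat\beta\in\arg\max_{\beta\in\mathcal P_L}\hat S(\beta),\qquad
\hat S(\beta)=\frac1{Nh}\sum_{i=1}^N\int_I(u-\beta(u,x_i))_+^{1/m}\,1\{b_i\le\beta(u,x_i)\}\,du, \tag{6}$$

with ties broken by a fixed rule. For $(v,x)$ in the cell, let $\hat F(v|x)$ be the fitted value at $x$ from the least squares regression of $1\{b_i\le\hat\beta(v,x_i)\}$ on polynomials in $x_i$ of degree at most $r$ in each coordinate. Following (4), we set

$$\hat f(v|x)=\frac{\hat F(v|x)\,\partial_v\hat\beta(v,x)}{m\,(v-\hat\beta(v,x))}. \tag{7}$$

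To define the standard error, equip $\mathcal P$ with the inner product

$$\langle p,q\rangle=\frac1{Nh}\sum_{i=1}^N\int_Ip(u,x_i)q(u,x_i)\,du$$

and the corresponding norm $\|\cdot\|$. Let the vector $\psi(v,x)$ collect an orthonormal basis, and put

$$\widehat{\mathrm{se}}(v,x)=|v-\hat\beta(v,x)|\,|\partial_v\psi(v,x)|\,\Big(\frac{|\hat f(v|x)|}{Nh}\Big)^{1/2}. \tag{8}$$

These quantities are well defined with probability approaching one. Otherwise they may be set arbitrarily.

## 3. Main results

The first result is a bound that is uniform in both values and covariates.

**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $C$ such that*

$$\sup_{\mathcal F}\Pr\Big(\sup_{\mathcal V\times\mathcal X}|\hat f-f|>C\big(\mu+\sigma\sqrt{\log L}\big)\Big)=O(1/L).$$

*In particular, let $\rho_L=(\log L/L)^\alpha$ with $\alpha$ as in (2). The choices $h\asymp\rho_L^{1/s}$ and $\lambda_j\asymp\rho_L^{1/t_j}$ satisfy Assumption 2 and give $\sup_{\mathcal V\times\mathcal X}|\hat f-f|=O_p(\rho_L)$, uniformly over $\mathcal F$.*

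The next theorem concerns estimation and inference at a point.

**Theorem 2.** *Under Assumptions 1 and 2, the following hold for each $(v,x)\in\mathcal V\times\mathcal X$, uniformly over $\mathcal F$.*

*(a) If $\mu=O(\sigma)$, then $\hat f(v|x)-f(v|x)=O_p(\sigma)$.*

*(b) If $\mu=o(\sigma)$, then*

$$\frac{\hat f(v|x)-f(v|x)}{\widehat{\mathrm{se}}(v,x)}\to_dN(0,1),$$

*and $\widehat{\mathrm{se}}(v,x)\asymp\sigma$ with probability approaching one.*

To apply the theorem, take $h\asymp(\omega_LL^{-\alpha})^{1/s}$ and $\lambda_j\asymp(\omega_LL^{-\alpha})^{1/t_j}$, so that $\mu/\sigma\asymp\omega_L^{1/(2\alpha)}$. With $\omega_L=1$, part (a) gives the rate $L^{-\alpha}$. With $\omega_L\to0$ slowly, part (b) gives confidence intervals whose length exceeds $L^{-\alpha}$ by a factor that diverges arbitrarily slowly.

Both the uniform and the pointwise rates are optimal.

**Theorem 3.** *Let $M$ be sufficiently large, $v^*\in(v_1,v_2)$, and $x^*\in\mathcal X$. There is $c>0$ such that, for all large $L$ and every estimator $\tilde f$ based on the whole sample,*

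$$\sup_{\mathcal F}\Pr\Big(\sup_{v\in\mathcal V}|\tilde f(v|x^*)-f(v|x^*)|\ge c\rho_L\Big)\ge\frac14,$$

$$\sup_{\mathcal F}\Pr\big(|\tilde f(v^*|x^*)-f(v^*|x^*)|\ge cL^{-\alpha}\big)\ge\frac14 .$$

*This remains true if the law of $(n_l,x_l)$ is fixed at any known distribution that satisfies Assumption 1 and has bounded $\varphi$.*

We now specialize to the setting of MS. Their Assumption 1 requires $\varphi$ and $\pi$ to be smooth and positive. It also requires $f$ to be bounded away from zero on $[\underline v(x),\overline v(x)]$, with $R-1$ continuous derivatives in $v$ and $R\ge2$ in $x$.

**Corollary 1.** *Suppose that Assumption 1 of MS holds with bounded derivatives, and that $\mathcal V_2\times\mathcal X$ lies in the interior of the support. Suppose also that either*

*(i) $\underline v(x)$ is constant, or*

*(ii) $\underline v(\cdot)$ and $F(\cdot|\cdot)$ have $R$ bounded continuous derivatives, the latter jointly on its support.*

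*Then Theorems 1 and 2 hold with $s=R-1$ and $t_j=R$. With the bandwidths of Theorem 1,*

$$\sup_{\mathcal V\times\mathcal X}|\hat f-f|=O_p\Big((\log L/L)^{\frac{R-1}{2R+1+d-d/R}}\Big).$$

*This rate is minimax when the bounds in these conditions are fixed and sufficiently large.*

**Remarks.** 1. Condition (ii) is the regularity that GPV use for a density with $R-1$ derivatives. MS rely on it implicitly when they invoke the GPV results on the smoothness of $g$.

2. There is no conflict with the lower bound of GPV, whose class contains densities that are no smoother in $x$ than in $v$. For $t_j=s$, (2) reduces to the exponent in (1). It is strictly larger whenever $\sum_j1/t_j<d/s$. As the $t_j$ grow, it approaches $s/(2s+3)$, the exponent without covariates.

3. GPV write $R$ for the number of derivatives of $f$, which is $R-1$ in Assumption 1(e) of MS. The relevant comparison is therefore with (1) at $s=R-1$. By Theorem 3, no estimator attains the exponent $R/(2R+d+3)$ uniformly under that assumption.

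## 4. Confidence bands

Let $\theta(v,x)=\partial_v\psi(v,x)/|\partial_v\psi(v,x)|$. For each cell $\mathcal C$, draw an independent standard normal vector $Y_{\mathcal C}$ of the same dimension as $\psi$. For $\tau\in(0,1)$, let $\hat c_\tau$ be the $(1-\tau)$-quantile, given the data, of

$$W=\max_{\mathcal C}\sup_{(v,x)\in\mathcal C}|\theta(v,x)^\top Y_{\mathcal C}|.$$

This critical value does not depend on the bids, so (6) need not be solved again to simulate it.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, $\mu\sqrt{\log L}=o(\sigma)$, and $\eta\log^2L=o(h)$. Then, uniformly over $\mathcal F$,*

$$\Pr\big(|\hat f(v|x)-f(v|x)|\le\hat c_\tau\,\widehat{\mathrm{se}}(v,x)\ \text{for all }(v,x)\in\mathcal V\times\mathcal X\big)\to1-\tau .$$

*The maximal width of the band is $O_p(\sigma\sqrt{\log L})$.*

For example, the conditions hold for $h\asymp(L^{-\alpha}/\log L)^{1/s}$ and $\lambda_j\asymp(L^{-\alpha}/\log^4L)^{1/t_j}$. The width is then $L^{-\alpha}$ up to a power of $\log L$.

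## 5. Concluding remarks

Smoothness of the value density in the covariates can be fully exploited, even though the derivative of the bid density need not inherit it. The results treat the orders of smoothness as known, require $s\ge1$, and exclude the end points of the value support. The criterion (6) is not concave. It is maximized over a set whose size is polynomial in $L$, but we have not studied practical algorithms or finite sample performance.

## Appendix. Proofs

Throughout, $L$ is large and $a=1/m$. The positive constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on $r$ and the constants in Assumptions 1 and 2. "With high probability" (w.h.p.) means with probability $1-O(1/L)$, uniformly over $\mathcal F$ and simultaneously for all cells. There are $O(L)$ cells, and $|\mathcal P_L|\le L^C$, so union bounds over both contribute a logarithm of order $\log L$. Put

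$$\varepsilon=\mu+\sigma\sqrt{\log L},\qquad\zeta=h+\varepsilon+\sum_j\lambda_j^{\min(t_j,1)}.$$

Then $\zeta=O(L^{-c})$. Since $s\ge1$ and $\eta=O(h)$, we also have $\mu\le Ch$. We often suppress the argument $x$.

**Lemma 1.** *(a) On $\mathcal V_1\times\mathcal X$, the functions $F$, $v-B$ and $B'$ are at least $c$. They are $s$-smooth in $v$ and $t_j$-smooth in $x_j$ with constant $C$.*

*(b) There is $\delta_0>0$ such that the following holds for $v\in\mathcal V$, $x\in\mathcal X$ and $|b-B(v|x)|\le\delta_0$. We have $v-b\ge c$, the density $g$ is bounded and Lipschitz in $b$, and*

$$\partial_bP(v,b|x)=-(b-B(v|x))\,H(v,b|x).$$

*Here $c\le H\le C$, $H$ is Lipschitz in $(v,b)$ uniformly in $x$, and $H(v,B(v))=(v-B)^{a-1}f/(B')^2$.*

*(c) For $(v,x)\in\mathcal V\times\mathcal X$ and every real $b$,*

$$c\min\{(b-B(v))^2,1\}\le P(v,B(v))-P(v,b)\le C(b-B(v))^2 .$$

**Proof.** (a) On $\mathcal V_1$, $F\ge\kappa/M$ and $U\ge(\kappa/2)(\kappa/(2M))^m$. Moreover,

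$$F(v)=F(v_1)+\int_{v_1}^vf,\quad U(v)=U(v_1)+\int_{v_1}^vF^m,\quad v-B=\frac U{F^m},\quad B'=\frac{mfU}{F^{m+1}}.$$

Smoothness in each coordinate is preserved by these integrals, by products, and by reciprocals of functions bounded away from zero.

(b) By (a) and $s\ge1$, the functions $\xi'=1/B'(\xi)$ and $g=f(\xi)\xi'$ are Lipschitz on $B(\mathcal V_1)$ and lie between $c$ and $C$. For small $\delta_0$, this set contains every $b$ under consideration. By (4), $aG(b)=(\xi(b)-b)g(b)$, and so

$$\partial_bP(v,b)=(v-b)^{a-1}g(b)\,(v-\xi(b)).$$

The claims follow with $H(v,b)=(v-b)^{a-1}g(b)\int_0^1\xi'\big(B(v)+z(b-B(v))\big)dz$.

(c) On the support of values, $P(v,B(u))^m$ is the positive part of $U(u)+(v-u)F(u)^m$. This function of $u$ is absolutely continuous, with derivative $m(v-u)F(u)^{m-1}f(u)$. Below the support of bids $P$ vanishes, and above it $P=(v-b)_+^a$. Thus $P(v,\cdot)$ is bounded, nondecreasing up to $B(v)$, and nonincreasing afterwards. Integrating the formula in (b) gives the bounds for $|b-B(v)|\le\delta_0$. Monotonicity and boundedness extend them to all $b$. ∎

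**Lemma 2.** *W.h.p., $N\asymp L|A|$ and, for all $p\in\mathcal P$,*

$$\|p\|\le\|p\|_\infty\le C\|p\|,\qquad\|\partial_vp\|_\infty\le C\|p\|_\infty/h, \tag{A.1}$$

*where $\|\cdot\|_\infty$ is the supremum over the cell.*

**Proof.** Let $q(x)$ collect the monomials in the rescaled covariates. By Assumption 1(b), the matrix

$$(L|A|)^{-1}\sum_l1\{n_l=n,\ x_l\in A\}\,q(x_l)q(x_l)^\top$$

has an expectation with eigenvalues in $[c,C]$. Since $L|A|=\sigma^{-2}h^{-3}\ge cL^{5\nu}$, Bernstein's inequality shows that w.h.p. all its entries are within $o(1)$ of their means. The entry for the constant monomial gives $N\asymp L|A|$. The Gram matrix of $\langle\cdot,\cdot\rangle$ is, up to the factor $nL|A|/N$, the Kronecker product of this matrix with a fixed positive definite matrix. This gives the first part of (A.1). The second part follows by rescaling, since $\mathcal P$ has fixed finite dimension. ∎

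Except in the proof of Theorem 3, we now condition on a design $\{(n_l,x_l)\}$ for which Lemma 2 holds. The bids are then independent, and

$$\frac{\log L}{Nh}\asymp h^2\sigma^2\log L\le(h\varepsilon)^2,\qquad(h\varepsilon)^2\ge c/L. \tag{A.2}$$

Let $(v_0,x_0)$ be the lower corner of the cell, and let $H_0(x)=H(v_0,B(v_0|x)|x)$.

**Lemma 3.** *There is $\beta^\circ\in\mathcal P$, not depending on the bids, such that $e=\beta^\circ-B$ satisfies $\|e\|_\infty\le C(\eta+h\mu)$ and $\|\partial_ve\|_\infty\le C\mu$. Moreover, the orthogonal projection $\Gamma$ of $(u,x)\mapsto\partial_bP(u,\beta^\circ(u,x)|x)$ on $\mathcal P$ satisfies $\|\Gamma\|\le Ch\mu$.*

**Proof.** Let $\Pi_0$ denote interpolation of degree $r-1$ in $v$, and $\Pi_j$ interpolation of degree $r$ in $x_j$, at fixed rescaled nodes. These operators are bounded in the supremum norm. Telescoping therefore gives, for any function $w$,

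$$\|w-\Pi_0\cdots\Pi_dw\|_\infty\le C\sum_{j=0}^d\|w-\Pi_jw\|_\infty .$$

By Taylor's theorem and Lemma 1(a), $\beta_1=\Pi_0\cdots\Pi_dB'$ is within $C\mu$ of $B'$. In the same way, $B(v_0|\cdot)$ is within $C\eta$ of a polynomial in $x$.

Let $\beta_0(x)$ be the least squares polynomial fit to the numbers $B(v_0|x_i)$, with weights $H_0(x_i)$. This fit reproduces polynomials, and it is bounded in the supremum norm by (A.1). Hence $|\beta_0-B(v_0|\cdot)|\le C\eta$. Define

$$\beta^\circ(v,x)=\beta_0(x)+\int_{v_0}^v\beta_1(u,x)\,du .$$

The bounds on $e$ follow, and $e(u,x)=e(v_0,x)+O(h\mu)$. Since $|\beta^\circ(u,x)-B(v_0|x)|\le Ch$, Lemma 1(b) gives

$$\partial_bP(u,\beta^\circ(u,x)|x)=-e(u,x)\{H_0(x)+O(h)\}=-e(v_0,x)H_0(x)+O(h\mu).$$

The first term on the right is orthogonal to $\mathcal P$ by the normal equations for $\beta_0$. ∎

**Lemma 4.** *W.h.p., $\hat p=\hat\beta-\beta^\circ$ satisfies $\|\hat p\|_\infty\le Ch\varepsilon$.*

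**Proof.** For $p\in\mathcal P$, write $\delta=\|p\|_\infty$ and

$$\hat\Delta(p)=\hat S(\beta^\circ+p)-\hat S(\beta^\circ)=\frac1N\sum_iD_i(p),\qquad\Delta(p)=E\hat\Delta(p),$$

where $D_i(p)$ is the contribution of bid $i$. Let $\delta_1\le\min(\delta_0/2,1)$ be a small constant.

*Step 1: the mean.* For $|z|\le\delta\le\delta_1$, Lemma 1(b) gives

$$\begin{aligned}\partial_bP(u,\beta^\circ+z)-\partial_bP(u,\beta^\circ)&=-zH(u,\beta^\circ+z)-e\{H(u,\beta^\circ+z)-H(u,\beta^\circ)\}\\&=-z\{H_0+O(h+\delta)\}.\end{aligned}$$

Integrating in $z$ and averaging, we obtain

$$\Delta(p)=\langle\Gamma,p\rangle-\tfrac12\langle H_0p,p\rangle+O((h+\delta)\delta^2). \tag{A.3}$$

If $\delta_1$ is small enough, it follows that $\Delta(p)\le Ch\mu\delta-c\delta^2$ for $\delta\le\delta_1$.

For $\delta>\delta_1$, use the pointwise inequalities

$$2\min\{(p+e)^2,1\}+2e^2\ge\min(p^2,1)\ge p^2/\max(\delta^2,1).$$

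Together with Lemma 1(c) and (A.1), they give $\Delta(p)\le-c+C\mu^2$.

*Step 2: the fluctuation.* For $\delta\le\delta_1$, evaluating the polynomials at $(u,x_i)$,

$$D_i(p)=\frac1h\int_I(u-\beta^\circ)^a\big[1\{b_i\le\beta^\circ+p\}-1\{b_i\le\beta^\circ\}\big]du+O(\delta). \tag{A.4}$$

The indicators differ only where $|\beta^\circ(u,x_i)-b_i|\le\delta$. Since $\partial_v\beta^\circ\ge c$, the set of such $u$ has length at most $C\min(\delta,h)$. It is empty unless $b_i$ is within $\delta$ of the interval $\mathcal J_i=\beta^\circ(I,x_i)$, an event of probability at most $C(h+\delta)$. Therefore, with $\bar\delta=\min(\delta,1)$,

$$|D_i(p)|\le C\bar\delta/h,\qquad ED_i(p)^2\le C\bar\delta^2/h .$$

These bounds also hold for $\delta>\delta_1$, because bids are nonnegative and so the integrand in (6) lies in $[0,v_2^a]$. Bernstein's inequality, a union bound, and (A.2) show that, w.h.p., for all $p\in\mathcal P_L-\beta^\circ$,

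$$|\hat\Delta(p)-\Delta(p)|\le C\bar\delta\Big(\sqrt{\frac{\log L}{Nh}}+\frac{\log L}{Nh}\Big)\le Ch\varepsilon\bar\delta. \tag{A.5}$$

*Step 3: the maximizer.* Some $p_0\in\mathcal P_L-\beta^\circ$ has $\|p_0\|_\infty\le CL^{-2}$. By (A.3) and (A.5), $\hat\Delta(\hat p)\ge\hat\Delta(p_0)\ge-CL^{-2}$. Steps 1 and 2 then exclude $\|\hat p\|_\infty>\delta_1$ and give

$$c\|\hat p\|_\infty^2\le Ch\varepsilon\|\hat p\|_\infty+CL^{-2}.$$

The result follows from (A.2). ∎

**Proof of Theorem 1.** By Lemmas 3 and 4 and (A.1), w.h.p.,

$$\|\hat\beta-B\|_\infty\le C(\mu+h\varepsilon),\qquad\|\partial_v\hat\beta-B'\|_\infty\le C\varepsilon. \tag{A.6}$$

Write $\hat F(v|x)=\sum_iw_i(x)1\{b_i\le\hat\beta(v,x_i)\}$. The weights are $w_i(x)=N^{-1}\sum_kq_k(x)q_k(x_i)$, where the $q_k$ are orthonormal polynomials in $x$ and are bounded by (A.1). The weights reproduce polynomials, so $\sum_iw_i(x)F(v|x_i)=F(v|x)+O(\eta)$.

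Let $V_i$ be the value behind $b_i$. For $z_i=1$ and for $z_i=q_k(x_i)$, w.h.p.,

$$\sup_{v\in\mathcal V_1}\Big|\frac1N\sum_iz_i\big(1\{V_i\le v\}-F(v|x_i)\big)\Big|\le C\sqrt{\frac{\log L}N}\le Ch\varepsilon .$$

To see this, split $z_i$ into positive and negative parts, apply Hoeffding's inequality on a grid of mesh $1/L$, and use monotonicity in $v$.

By (A.6) and $B'\ge c$, the indicators $1\{b_i\le\hat\beta(v,x_i)\}$ and $1\{V_i\le v\}$ differ only if $|V_i-v|\le C(\mu+h\varepsilon)$. By the last display, the fraction of such $i$ is $O(\mu+h\varepsilon)$. Hence $\hat F-F=O(\mu+h\varepsilon)$ uniformly. Comparing (7) with (4), we obtain, w.h.p. and uniformly,

$$\hat f-f=\frac f{B'}\,(\partial_v\hat\beta-B')+O(\mu+h\varepsilon). \tag{A.7}$$

This is $O(\varepsilon)$ by (A.6). For the stated bandwidths, $\mu\asymp\sigma\sqrt{\log L}\asymp\rho_L$, and $\eta=O(\rho_L)=O(h)$ because $s\ge1$. ∎

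For the distributional results, let $\chi_i=1\{b_i\in\mathcal J_i\}$. When $\chi_i=1$, define $u_i\in I$ by $\beta^\circ(u_i,x_i)=b_i$, and otherwise let $u_i=v_0$. A subscript $*$ denotes evaluation at $(v_0,x_0)$, and $H_*=H_0(x_0)$. By Lemma 1, each of $f$, $B$, $B'$ and $H_0$ varies by $O(\zeta)$ over the cell. Define

$$T_{\mathcal C}=(Nhf_*)^{-1/2}\sum_i\big\{\psi(u_i,x_i)\chi_i-E[\psi(u_i,x_i)\chi_i]\big\}.$$

**Lemma 5.** *(a) The summands of $T_{\mathcal C}$ are bounded by $Ch\sigma$. Its covariance matrix is $\mathrm{Id}+O(\zeta)$, and $\mathrm{Cov}(T_{\mathcal C},T_{\mathcal C'})=O(\zeta+\eta/h)$ for $\mathcal C\ne\mathcal C'$. W.h.p., $|T_{\mathcal C}|\le C\sqrt{\log L}$.*

*(b) W.h.p., uniformly over cells $\mathcal C$ and $(v,x)\in\mathcal C$, we have $\widehat{\mathrm{se}}\asymp\sigma$ and*

$$\frac{\hat f-f}{\widehat{\mathrm{se}}}=\theta^\top T_{\mathcal C}+O\Big(\frac{\mu+\zeta^{1/4}\varepsilon}\sigma\Big).$$

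**Proof.** (a) The basis $\psi$ is bounded by (A.1), and $(Nh)^{-1/2}\asymp h\sigma$. On the event $\chi_i=1$, the variable $u_i$ has the subdensity

$$g(\beta^\circ(u,x_i)|x_i)\,\partial_v\beta^\circ(u,x_i)=f(u|x_i)+O(\mu)=f_*+O(\zeta).$$

Also, $E[\psi(u_i,x_i)\chi_i]=O(h)$. The form of the covariance matrix now follows from orthonormality.

Cells with different boxes use different bids and are independent. For two cells with the same box, the intervals $B(I|x_i)$ and $B(I'|x_i)$ have disjoint interiors. By Lemma 3, the corresponding intervals $\mathcal J_i$ overlap in length at most $C(\eta+h\mu)$. The cross-covariance is therefore $O((\eta+h\mu+h^2)/h)$, as claimed. The bound on $|T_{\mathcal C}|$ follows from Bernstein's inequality.

(b) Consider $p$ with $\delta=\|p\|_\infty\le C_1h\varepsilon$, where $C_1$ is a large constant. By (A.1), both $\beta^\circ$ and $\beta^\circ+p$ have slope $B'_*+O(\zeta)$ in $v$. Let $\mathcal E_i$ be the event that $b_i$ is within $\delta$ of an end point of $\mathcal J_i$. Then $\Pr(\mathcal E_i)\le Ch\zeta$.

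Outside $\mathcal E_i$, the integral in (A.4) vanishes if $\chi_i=0$. If $\chi_i=1$, then $\beta^\circ+p$ crosses $b_i$ at a unique $\tilde u_i\in I$, and the integral equals $\int_{\tilde u_i}^{u_i}(u-\beta^\circ)^a\,du$. The mean value theorem gives $u_i-\tilde u_i=p(u_i,x_i)/(B'_*+O(\zeta))$. Thus, with $\gamma=(v_0-B_*)^a/B'_*$,

$$D_i(p)=\frac\gamma h\,p(u_i,x_i)\chi_i+R_i(p),\qquad|R_i(p)|\le C\delta\Big(1+\frac{\zeta\chi_i+1_{\mathcal E_i}}h\Big).$$

In particular, $|R_i(p)|\le C\delta/h$ and $ER_i(p)^2\le C\zeta\delta^2/h$. By Bernstein's inequality and (A.2), w.h.p. the centered average of the $R_i(p)$ is $O(\zeta^{1/2}h^2\varepsilon^2)$ for all such $p$ in $\mathcal P_L-\beta^\circ$.

Define the polynomials

$$Z=(f_*/(Nh))^{1/2}\,\psi^\top T_{\mathcal C},\qquad\tilde p=(\gamma Z+\Gamma)/H_* .$$

The centered average of $p(u_i,x_i)\chi_i/h$ equals $\langle Z,p\rangle$. Combining this with (A.3), we obtain, for the same $p$,

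$$\hat\Delta(p)=\tfrac12H_*\big(\|\tilde p\|^2-\|p-\tilde p\|^2\big)+O(\zeta^{1/2}h^2\varepsilon^2).$$

By (a) and Lemma 3, $\|\tilde p\|_\infty\le Ch\varepsilon$ w.h.p., with $C$ independent of $C_1$. For $C_1$ large, the expansion therefore applies both to $\hat p$ and to a point of $\mathcal P_L-\beta^\circ$ within $CL^{-2}$ of $\tilde p$. Since $\hat p$ is a maximizer,

$$\|\hat p-\tilde p\|^2\le C\zeta^{1/2}h^2\varepsilon^2+CL^{-4}.$$

The last term is absorbed by the first, by (A.2) and $\zeta\ge\sigma\ge cL^{-1/2}$. Now (A.1) and Lemma 3 give

$$\partial_v\hat\beta-B'=(\gamma/H_*)\,\partial_vZ+O(\mu+\zeta^{1/4}\varepsilon).$$

By Lemma 1(b), $\gamma/H_*=(v_0-B_*)B'_*/f_*$. Since $\partial_vZ=O(\varepsilon)$, substitution into (A.7) yields

$$\hat f-f=(v_0-B_*)\Big(\frac{f_*}{Nh}\Big)^{1/2}|\partial_v\psi|\;\theta^\top T_{\mathcal C}+O(\mu+\zeta^{1/4}\varepsilon).$$

Finally, $|\partial_v\psi(v,x)|=\sup\{\partial_vp(v,x):\|p\|\le1\}\asymp1/h$. The upper bound is (A.1), and the lower bound follows from taking $p=(v-v_0)/h$. The coefficient of $\theta^\top T_{\mathcal C}$ is thus of exact order $\sigma$. By (A.6) and Theorem 1, it equals $\widehat{\mathrm{se}}\,(1+O(\zeta))$. ∎

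**Proof of Theorem 2.** If $\mu=O(\sigma)$, then $\varepsilon/\sigma=O(\sqrt{\log L})$, and the remainder in Lemma 5(b) is $O(\mu/\sigma+L^{-c})$. Given the design, $\theta$ is a nonrandom unit vector. By Lemma 5(a), $\theta^\top T_{\mathcal C}$ has variance $1+O(\zeta)$ and is a sum of independent centered terms bounded by $Ch\sigma\to0$. By the Berry–Esseen theorem, it is asymptotically standard normal, uniformly over $\mathcal F$ and over designs satisfying Lemma 2. Both parts follow. ∎

**Proof of Theorem 3.** Fix the law of $(n_l,x_l)$. After rescaling values, we may assume $\mathcal V_2\subset(0,1)$. Let $F_0(v|x)=v$ on $[0,1]$.

Choose a smooth function $\Psi$ supported in $(-1,1)$, with $\Psi'(0)=1$ and $\int z^k\Psi(z)dz=0$ for $k=0,\dots,\bar n$. A shifted and rescaled derivative of order $\bar n+1$ of a bump function has these properties. Choose a smooth function $K$ supported in $[-1,1]$, with $K(0)=1$. For small $y$ and $c_0$, let $h=y^{1/s}$, $\lambda_j=y^{1/t_j}$, and

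$$F_w(v|x)=v+c_0\,y\,h\,\Psi\Big(\frac{v-w}h\Big)\prod_jK\Big(\frac{x_j-x_j^*}{\lambda_j}\Big),\qquad[w-h,w+h]\subset\mathcal V.$$

The function $f_w-1$ is $s$-smooth in $v$ and $t_j$-smooth in $x_j$ with constant $O(c_0)$. The functions $F_w(v_1|\cdot)$ and $U_w(v_1|\cdot)$ are constant. Hence these distributions belong to $\mathcal F$ when $M$ is large.

We now bound the Kullback–Leibler divergence for one bid, given $x$ and any number of bidders $n=m+1\le\bar n$. Under $F_0$, the bid density is $n/m$ on $[0,m/n]$. For $v\ge w+h$, the moment conditions on $\Psi$ give

$$U_w(v)-\frac{v^n}n=\Lambda:=\int_{w-h}^{w+h}\big\{F_w(u)^m-u^m-mu^{m-1}(F_w(u)-u)\big\}du .$$

By convexity and Taylor's theorem, $0\le\Lambda\le Cc_0^2y^2h^3$. The support of bids under $F_w$ is therefore $[0,m/n-\Lambda]$, which is contained in the support under $F_0$.

By (4) and (5), the likelihood ratio at the bid $B_w(v)$ is $z(v)=F_w(v)^n/(nU_w(v))$. It equals $1$ for $v<w-h$, $1+O(c_0yh)$ for $|v-w|\le h$, and $1+O(\Lambda)$ for $v>w+h$. Moreover, $E_w(1-1/z)=n\Lambda/m$. Since $\log z\le1-1/z+C(z-1)^2$ near $z=1$,

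$$E_w\log z\le Cc_0^2y^2h^3 .$$

The divergence is zero unless $x$ lies in a box of probability at most $C\prod_j\lambda_j$. For the whole sample, it is thus at most $Cc_0^2Ly^{1/\alpha}$.

For the pointwise bound, take $y=L^{-\alpha}$ and $w=v^*$. The two densities differ by $c_0y$ at $(v^*,x^*)$. For small $c_0$, Pinsker's inequality bounds the total variation distance between the two laws of the sample by $1/2$. Any test between them therefore has an error probability of at least $1/4$, and the claim follows with $c=c_0/2$.

For the uniform bound, take $y=\rho_L$ and $J\asymp1/h$ points $w$ spaced $2h$ apart. The densities $f_w(\cdot|x^*)$ are at uniform distance at least $c_0y$ from one another. Each law of the sample has divergence at most $Cc_0^2\log L$ from the law under $F_0$, while $\log J\ge c\log L$. By Fano's inequality (Tsybakov, 2009, Chapter 2), any rule for selecting $w$ has average error probability at least

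$$1-\frac{Cc_0^2\log L+\log2}{\log J}.$$

This exceeds $1/4$ for small $c_0$. Applying it to the rule that selects the density closest to $\tilde f$ completes the proof. ∎

**Proof of Corollary 1.** Parts (a)–(c) of Assumption 1 are immediate. Under (i), part (d) follows by differentiating $F(v|x)=\int_{\underline v}^vf(u|x)du$ and $U(v_1|x)=\int_{\underline v}^{v_1}F(u|x)^mdu$ under the integral sign. Under (ii), $F(v_1|\cdot)$ is $R$-smooth by assumption. So is

$$U(v_1|x)=(v_1-\underline v(x))\int_0^1F\big(\underline v(x)+z(v_1-\underline v(x))\,\big|\,x\big)^m\,dz,$$

by the chain rule. The densities in the proof of Theorem 3 are infinitely differentiable and have a fixed support. With $s=R-1$ and $t_j=R$, their derivatives up to order $R-1$ in $v$, and up to total order $R$ in $x$, are uniformly bounded. They therefore satisfy the conditions of the corollary, which gives the lower bound. ∎

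**Proof of Theorem 4.** We use the following known results. Let $X_1,\dots,X_k$ be independent centered vectors in $\mathbb R^J$, with $k\ge4$, $J\ge3$, and entries bounded by $\bar X$. Let $Y$ be a centered Gaussian vector with unit variances. Suppose that all entries of $\mathrm{Cov}(\sum_iX_i)-\mathrm{Cov}(Y)$ are at most $\Lambda\le1/2$ in absolute value. Then, for all real $z$ and all $w>0$,

$$\Big|\Pr\Big(\max_j\sum_iX_{ij}\le z\Big)-\Pr\Big(\max_jY_j\le z\Big)\Big|\le C\big(\bar X^2\log^7(Jk)\big)^{1/6}+C(\Lambda\log^2J)^{1/3}, \tag{A.8}$$

$$\Pr\big(|\max_jY_j-z|\le w\big)\le Cw\sqrt{\log J}. \tag{A.9}$$

The first bound combines Proposition 2.1 of Chernozhukov et al. (2017) with the Gaussian comparison inequality (their Remark 4.1; see also Chernozhukov et al., 2022). The second is Nazarov's inequality, their Lemma A.1.

For each cell, choose a $1/L$-net of the set of unit vectors $\{\pm\theta(v,x):(v,x)\in\mathcal C\}$. Together the nets can be taken to have $J\le L^C$ points. By Lemma 5, w.h.p.,

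$$\sup_{\mathcal V\times\mathcal X}\frac{|\hat f-f|}{\widehat{\mathrm{se}}}=\max_{\text{nets}}\theta^\top T_{\mathcal C}+O(\mu/\sigma+L^{-c}).$$

Similarly, $W=\max_{\text{nets}}\theta^\top Y_{\mathcal C}+O(\sqrt{\log L}/L)$ w.h.p. Both remainders are $o(1/\sqrt{\log L})$.

Apply (A.8) to the two maxima, with one vector $X_i$ for each bid. By Lemma 5(a), we may take $\bar X=Ch\sigma$ and $\Lambda=C(\zeta+\eta/h)$, so the right-hand side tends to zero. By (A.9), the two remainders change the distribution functions by $o(1)$ uniformly, and $\Pr(W\le\hat c_\tau)=1-\tau+o(1)$. This proves the coverage statement. The bound on the width follows from $\hat c_\tau=O(\sqrt{\log L})$ and $\widehat{\mathrm{se}}\asymp\sigma$. ∎
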